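\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\SP}{\widetilde{\mathbf{SP}}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Scenario Sample Bounds\\ for Temporal Logic Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sessa, Frick, Wood and Kamgarpour bounded the number of disturbance samples needed to synthesize a policy that meets a temporal logic specification and state-input constraints with prescribed probabilities. We give a short, self-contained proof of their bounds, with the same constants. The setting is theirs: the cost is fixed and convex, the optimal policy almost surely exists and is unique, and the specification is encoded with a continuous variable for each Boolean gate. The main step multiplies the probability of satisfying a constraint by independent factors, chosen so that the product is distributed exactly as a uniform order statistic. No reduction to fully supported programs is needed. The proof also accounts for binary configurations that are infeasible for some samples. For arbitrary affine encodings, we show that the bounds remain valid if the program has at least three continuous variables, and can fail if it has one.
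\end{abstract}

\section{Introduction}
A policy computed from sampled disturbances is useful only if it also works for disturbances that were not sampled. For tasks written in linear temporal logic (LTL), Sessa et al.~\cite{sessa} compute such policies by mixed-integer programming. Their main result \cite[Theorem~4.6]{sessa} gives two explicit sample sizes, one for the specification and one for the state-input constraints. In this paper we prove that result from first principles.

The original proof is an application of \cite{frick}. That work combines the union bound over binary configurations of \cite{esfahani}, the treatment of multiple chance constraints in \cite{schildbach}, and a binomial estimate from \cite{alamo}. The difficulty lies beneath these results, in the tail bound of Campi and Garatti \cite{cg08} for convex programs. It is first proved by a moment calculation for \emph{fully supported} programs, which have exactly as many support constraints as variables. The general case is then reduced to this one by replacing optimal points with optimal balls, and by perturbing the constraints at random, a step called heating.

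Later proofs are shorter when the program is \emph{non-degenerate}, that is, when the support constraints determine the optimizer. In \cite{cg18} the bound follows from the dual of a moment problem. In \cite{cal10} and \cite[Corollary~4.6]{cal26a} the support set is enlarged to a fixed size using random marks, and one verifies that the enlarged scheme again has the required structure. The latter is the simplest earlier argument we know. Zhang and Yang removed the assumption in \cite{cg08} that the feasible set has an interior point. We know their result only through \cite{cal26b} and have not compared proofs.

Compression arguments such as \cite{berger} allow degeneracy but give weaker bounds. Some loss is unavoidable: by \cite{cal26b}, a bound on the compression size alone does not imply the classical binomial bound. For problems of LP-type, it is shown there to imply that bound with one additional term.

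Our contributions are the following.
\begin{enumerate*}[label=\roman*)]
\item We replace the reduction to fully supported programs by the single calculation \eqref{eq:moments}. It modifies one scalar random variable and requires no enlarged scheme or duality.
\item We use one perturbation to remove degeneracy and all conditions on compactness, interior points and the solvability of subproblems.
\item We deduce the theorem of \cite{sessa} for its gate-by-gate encoding and a fixed convex cost, assuming only that the mixed-integer program almost surely has a unique optimal policy. Individual binary configurations may be infeasible. The union bound used in \cite{sessa} does not cover this case, as Section~\ref{sec:case} shows.
\end{enumerate*}

Several ingredients are borrowed, and all of them are proved again below. The use of Helly's theorem goes back to \cite{cc05}, and the random perturbation is a form of the heating in \cite{cg08}. Identity \eqref{eq:exchange} is \cite[Theorem~4.1]{cal26a}, with precursors in \cite{cg08,cg18}. That infeasibility costs one dimension is known from \cite{cal10}. The conditioning, the union bound and the estimate \eqref{eq:chernoff} are those of \cite{schildbach}, \cite{esfahani} and \cite{alamo}. Beyond basic convexity and measure theory, the proof of the main theorem uses only Helly's theorem and the fact that a distribution on $[0,1]$ is determined by its moments.

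\paragraph{Notation}
We write $[m]:=\{1,\dots,m\}$ and $\alpha:=1-1/e$. Norms are Euclidean, vector inequalities are componentwise, and empty products equal one. For $\epsilon\in(0,1)$ and $n\ge1$, let
\[
\Phi_n(K,\epsilon):=\sum_{i=0}^{n-1}\binom Ki\epsilon^i(1-\epsilon)^{K-i}
\]
be the probability of fewer than $n$ successes in $K$ independent trials with success probability $\epsilon$. Constraint functions are real-valued and measurable in the uncertainty. The optimizers below are then measurable \cite[Theorem~14.37]{rw}.

\section{Problem formulation}
In \cite{sessa}, a discrete-time system is driven over a finite horizon by a random disturbance sequence $\bw$ with an arbitrary distribution. The input is a feedback policy $\bH\cdot\kappa(\bw)$ with $\kappa$ fixed. We identify $\bH$ with its $d\ge1$ free parameters, which range over a polyhedron $\mathcal H\subseteq\R^d$. For fixed $\bw$, all states and inputs are affine in $\bH$. The state-input constraints therefore read $\gamma_s(\bH,\bw)\le0$, with finitely many rows that are affine in $\bH$.

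\subsection{Encoding of the specification}\label{sec:encoding}
Over the finite horizon, the LTL formula $\varphi$ and its polyhedral atomic propositions unroll into conjunctions and disjunctions, or \emph{gates}, of $n_b\ge1$ scalar inequalities and their negations. The encoding of \cite[Section~3.1]{sessa}, which follows \cite{wolff}, ties a binary variable to each inequality by Big-M rows. Each of the $n_c$ gates receives a continuous variable. A disjunction, for instance, is expressed by $\delta_1,\delta_2\le\delta_3\le\min\{1,\delta_1+\delta_2\}$. Finally, the whole formula is required to be true. The specification becomes
\[
\exists\,\delta\in\Delta:=\R^{n_c}\times\{0,1\}^{n_b}:\quad\gamma_\varphi(\bH,\delta,\bw)\le0,
\]
where $\gamma_\varphi$ has finitely many rows that are affine in $(\bH,\delta)$.

Let $\Delta_0$ be the set of $\delta\in\Delta$ that satisfy the rows involving neither $\bH$ nor $\bw$. On $\Delta_0$ the binary variables determine the continuous ones. If there is no gate, then $\varphi$ is one inequality or its negation, and its binary variable is prescribed. Hence
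\begin{equation}\label{eq:encoding}
|\Delta_0|\le2^{n_b},\qquad\text{and}\qquad|\Delta_0|=1\ \text{ if }n_c=0.
\end{equation}
We use no other feature of the encoding. Encodings without property \eqref{eq:encoding}, such as those that eliminate all gate variables, are considered in Section~\ref{sec:other}.

\subsection{The scenario program}
Fix a measurable partition of the disturbance space into $P_\delta$ cells, and let $\mathcal I(\bw)$ be the index of the cell containing $\bw$. Given $K_\varphi+K_s$ independent samples $\bw^{(k)}$ of $\bw$, the policy is obtained from
\[
\SP\ \left\{
\begin{aligned}
\min_{\bH\in\mathcal H,\ \bd\in\Delta^{P_\delta}}\ &J(\bH)\\
\text{s.t. }\ &\gamma_\varphi(\bH,\delta_{\mathcal I(\bw^{(k)})},\bw^{(k)})\le0, &&1\le k\le K_\varphi,\\
&\gamma_s(\bH,\bw^{(k)})\le0, &&K_\varphi<k\le K_\varphi+K_s,
\end{aligned}\right.
\]
where $\bd=(\delta_1,\dots,\delta_{P_\delta})$ contains one copy of $\delta$ for each cell.

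\begin{assumption}\label{ass}
The cost $J:\R^d\to\R$ is convex and does not depend on the samples. For the chosen $K_\varphi$ and $K_s$, almost surely $\SP$ has an optimizer and all its optimizers have the same policy $\bH^\star$.
\end{assumption}

This is slightly weaker than the assumption of \cite{sessa}, where $J$ is linear or convex quadratic and the optimal pair $(\bH,\bd)$ is unique.

\begin{definition}[Violation probabilities]
For $\bH\in\mathcal H$, let $V_\varphi(\bH)$ be the probability that no $\delta\in\Delta$ satisfies $\gamma_\varphi(\bH,\delta,\bw)\le0$. Let $V_s(\bH)$ be the probability that $\gamma_s(\bH,\bw)\le0$ fails.
\end{definition}

\section{Violation probability of convex programs}\label{sec:convex}
We first bound the violation probability for convex programs in which a fixed point almost never makes a constraint active. We then obtain all other convex programs as limits of these.

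\subsection{Programs without ties}

\begin{lemma}\label{lem:generic}
Let $F:\R^n\to\R$ be strictly convex with bounded sublevel sets, let $h(\cdot,\xi):\R^n\to\R$ be convex, and let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. Suppose that $\Prob[h(x,\xi)=0]=0$ for each $x$, and that almost surely any finitely many of the constraints $h(x,\xi_k)\le0$ have a common solution. For finite $I$, let $x_I$ minimize $F$ subject to the constraints with $k\in I$. Then $V(x):=\Prob[h(x,\xi)>0]$ satisfies
\[
\Prob[V(x_{[K]})>\epsilon]\le\Phi_n(K,\epsilon).
\]
\end{lemma}

\begin{proof}
We may assume $K\ge n$, since otherwise the bound equals one. Let
\[
A_m:=\{k\in[m]:h(x_{[m]},\xi_k)=0\}
\]
be the active set for $m$ samples.

\emph{At most $n$ constraints are active.}
The convex set $\{x:F(x)<F(x_{[m]})\}$ and the $m$ constraint sets have empty intersection. By Helly's theorem, so does a subfamily of at most $n+1$ of them. This subfamily includes the first set, because $x_{[m]}$ lies in all the others. Hence $x_{[m]}=x_I$ for some $I\subseteq[m]$ with $|I|\le n$. For every fixed $I$ and $k\notin I$, the sample $\xi_k$ is independent of $x_I$, so $h(x_I,\xi_k)\ne0$ almost surely. Thus $|A_m|\le n$ almost surely.

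\emph{Adding $m$ samples.}
By convexity and continuity, deleting inactive constraints does not change the minimizer. Neither does adding constraints that it satisfies. Therefore $A_{K+m}\subseteq[K]$ if and only if $x_{[K]}$ satisfies the $m$ new constraints strictly, and in that case $A_{K+m}=A_K$. Given the first $K$ samples, this event has probability $R^m$, where $R:=1-V(x_{[K]})$. On the other hand, given $|A_{K+m}|=j$, the set $A_{K+m}$ is by symmetry a uniformly random $j$-element subset of $[K+m]$. Consequently, for $0\le j\le n$,
\begin{equation}\label{eq:exchange}
\E\big[R^m\,\mathbf 1_{\{|A_K|=j\}}\big]=\Prob\big[|A_{K+m}|=j\big]\prod_{i=0}^{j-1}\frac{K-i}{K+m-i}.
\end{equation}

\emph{Completing the product.}
Let $U_0,\dots,U_{n-1}\in[0,1]$ be independent of each other and of the samples, with $\Prob[U_i\le u]=u^{K-i}$. Then $\E[U_i^m]=(K-i)/(K+m-i)$, so these variables supply the factors with $j\le i<n$ that are missing from \eqref{eq:exchange}. Put
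\[
Y:=R\prod_{i=|A_K|}^{n-1}U_i\ \le\ R.
\]
For every $m\ge0$,
\begin{equation}\label{eq:moments}
\E[Y^m]=\sum_{j=0}^n\Prob\big[|A_{K+m}|=j\big]\prod_{i=0}^{n-1}\frac{K-i}{K+m-i}=\prod_{i=0}^{n-1}\frac{K-i}{K+m-i}.
\end{equation}
Let $Z$ be the $n$-th largest of $K$ independent uniform variables on $[0,1]$. Then $\E[Z^m]$ is the probability that the $n$ largest of $K+m$ such variables are among the first $K$, which is the same product. Since moments determine a distribution on $[0,1]$, the variables $Y$ and $Z$ have the same distribution. Hence
\[
\Prob[R<1-\epsilon]\le\Prob[Y<1-\epsilon]=\Prob[Z<1-\epsilon]=\Phi_n(K,\epsilon).\qedhere
\]
\end{proof}

\subsection{General convex programs}
Let $X\subseteq\R^n$ be closed and convex, and let $J$ and $g(\cdot,\bw)$ be convex functions on $\R^n$. For independent samples $\bw^{(1)},\bw^{(2)},\dots$ of $\bw$, consider the program
\begin{equation}\label{eq:convex}
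\min_{x\in X}\ J(x)\quad\text{s.t.}\quad g(x,\bw^{(k)})\le0,\quad k\in[K],
\end{equation}
which need not be feasible or bounded. Put $V(x):=\Prob[g(x,\bw)>0]$.

\begin{lemma}\label{lem:convex}
Let $E$ be the event that \eqref{eq:convex} has a unique minimizer $x^\star$ and that $V(x^\star)>\epsilon$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If the inequalities $g(x,\bw^{(k)})\le0$, $k\in[n+1]$, almost surely have a common solution in $\R^n$, not necessarily in $X$, then $\Prob[E]\le\Phi_n(K,\epsilon)$.
\item In all cases, $\Prob[E]\le\Phi_{n+1}(K,\epsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume $X\ne\emptyset$. By Helly's theorem, any finitely many sampled inequalities almost surely have a common solution. Attach to each sample an independent variable $\theta$, uniform on $[0,1]$. For $t=1,2,\dots$, Lemma~\ref{lem:generic} applies to
\[
F_t(x):=J(x)+\|x\|^2/t+t\dist(x,X),\qquad h_t\big(x,(\bw,\theta)\big):=g(x,\bw)-\theta/t.
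\]
Let $x^t$ be the minimizer for $K$ samples, and let $V_t$ be the violation probability of $h_t$.

On $E$ we have $x^t\to x^\star$. Otherwise there are $r>0$ and infinitely many $t$ for which the segment from $x^\star$ to $x^t$ contains a point $y^t$ with $\|y^t-x^\star\|=r$. Since $x^\star$ satisfies the perturbed constraints, $F_t(x^t)\le F_t(x^\star)$. Convexity then gives
\[
J(y^t)+t\dist(y^t,X)\le J(x^\star)+\|x^\star\|^2/t,\qquad g(y^t,\bw^{(k)})\le1/t\quad(k\in[K]).
\]
A limit point of the bounded sequence $y^t$ thus lies in $X$, is feasible, and costs at most $J(x^\star)$. It is at distance $r$ from $x^\star$, which contradicts uniqueness.

On $E$, every $\bw$ with $g(x^\star,\bw)>0$ therefore has $g(x^t,\bw)>1/t$ for all large $t$. Fatou's lemma gives $\liminf_tV_t(x^t)\ge V(x^\star)>\epsilon$. A second application yields
\[
\Prob[E]\le\liminf_t\Prob[V_t(x^t)>\epsilon]\le\Phi_n(K,\epsilon).
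\]

(b) Apply (a) to the variables $(x,\tau)\in\R^{n+1}$, the set $X\times\{0\}$ and the inequalities $g(x,\bw^{(k)})-\tau\le0$. The program is unchanged, and any $n+1$ of these inequalities hold once $\tau$ is large.
\end{proof}

\section{Generalization guarantees for the policy}\label{sec:main}
To turn Lemma~\ref{lem:convex} into explicit sample sizes, we use
\begin{equation}\label{eq:chernoff}
\Phi_n(K,\epsilon)\le\sum_{i=0}^Ke^{n-1-i}\binom Ki\epsilon^i(1-\epsilon)^{K-i}=e^{n-1}(1-\alpha\epsilon)^K\le e^{n-1-\alpha\epsilon K}.
\end{equation}

\subsection{The sample bounds}

\begin{theorem}[{\cite[Theorem~4.6]{sessa}}]\label{thm:main}
Let the specification be encoded as in Section~\ref{sec:encoding}, let Assumption~\ref{ass} hold, and let $\epsilon_\varphi,\epsilon_s,\beta_\varphi,\beta_s\in(0,1)$. If
\begin{subequations}\label{eq:samples}
\begin{align}
K_\varphi&\ge\frac e{e-1}\,\frac1{\epsilon_\varphi}\Big(\ln\frac{2^{P_\delta n_b}}{\beta_\varphi}+d+P_\delta n_c-1\Big),\label{eq:Kphi}\\
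K_s&\ge\frac e{e-1}\,\frac1{\epsilon_s}\Big(\ln\frac{2^{P_\delta n_b}}{\beta_s}+d-1\Big),\label{eq:Ks}
\end{align}
\end{subequations}
then $\Prob[V_\varphi(\bH^\star)>\epsilon_\varphi]\le\beta_\varphi$ and $\Prob[V_s(\bH^\star)>\epsilon_s]\le\beta_s$.
\end{theorem}

\begin{proof}
Both sample sizes exceed $(d-1+\ln2)/\alpha$, which exceeds $d$ because $d/e>1-\ln2$. Thus $K_\varphi,K_s\ge d+1$.

At an optimizer of $\SP$, we have $\delta_i\in\Delta_0$ for each cell $i$ that contains a specification sample. The other $\delta_i$ are unconstrained and may be chosen in $\Delta_0$ too. So for at least one $\bd\in\Delta_0^{P_\delta}$, the policy $\bH^\star$ is the unique minimizer of the convex program obtained by fixing $\bd$. By \eqref{eq:encoding} there are at most $2^{P_\delta n_b}$ such programs.

\emph{State-input constraints.}
Fix $\bd$ and condition on the specification samples. The program has the form \eqref{eq:convex}, with $g=\max_j[\gamma_s]_j$ and with $X$ the set of $\bH\in\mathcal H$ that satisfy the sampled specification constraints. The hypothesis of Lemma~\ref{lem:convex}(a) does not involve $X$, and it holds because $\SP$ is almost surely feasible and $K_s\ge d+1$. Summing over $\bd$ and averaging over the specification samples gives
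\[
\Prob[V_s(\bH^\star)>\epsilon_s]\le2^{P_\delta n_b}\,\Phi_d(K_s,\epsilon_s).
\]

\emph{Specification.}
Fix $\bd$ and condition on the state-input samples, which now define $X$. Take $g(\bH,\bw)=\max_j[\gamma_\varphi(\bH,\delta_{\mathcal I(\bw)},\bw)]_j$, whose violation probability is at least $V_\varphi(\bH)$. If $n_c\ge1$, we apply Lemma~\ref{lem:convex}(b) and use $d+1\le d+P_\delta n_c$. If $n_c=0$, there is only one $\bd$ by \eqref{eq:encoding}. Its program is then almost surely feasible, so Lemma~\ref{lem:convex}(a) applies. In both cases
\[
\Prob[V_\varphi(\bH^\star)>\epsilon_\varphi]\le2^{P_\delta n_b}\,\Phi_{d+P_\delta n_c}(K_\varphi,\epsilon_\varphi).
\]

By \eqref{eq:chernoff} and \eqref{eq:samples}, the two bounds are at most $\beta_s$ and $\beta_\varphi$, respectively.
\end{proof}

\begin{remark}
Lemma~\ref{lem:convex}(b) applies to the specification for every $n_c$. Hence $d+P_\delta n_c-1$ in \eqref{eq:Kphi} may be replaced by $d$, which is smaller whenever $P_\delta n_c\ge2$.
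\end{remark}

\subsection{Other encodings}\label{sec:other}
The proof of Theorem~\ref{thm:main} is complete. The rest of the paper examines how far property \eqref{eq:encoding} is needed.

\begin{proposition}\label{prop:other}
Let $\gamma_\varphi$ have any finitely many rows that are affine in $(\bH,\delta)$, with $n_b\ge1$. Let Assumption~\ref{ass} and \eqref{eq:samples} hold. Then $\Prob[V_s(\bH^\star)>\epsilon_s]\le\beta_s$. If $d+P_\delta n_c\ge3$, then also $\Prob[V_\varphi(\bH^\star)>\epsilon_\varphi]\le\beta_\varphi$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

In this generality the second conclusion is false for $d+P_\delta n_c=1$, as shown next. We do not decide the case $d+P_\delta n_c=2$ for encodings that lack property \eqref{eq:encoding}.

\section{Case study: infeasible configurations}\label{sec:case}
Let $d=n_b=P_\delta=1$, $n_c=0$, $\mathcal H=[0,3]$, $J(H)=H$ and $\gamma_s\equiv-1$. Let $\bw=(a,b)$ be uniform on $\{0,1\}\times[0,1]$, and let $\gamma_\varphi\le0$ stand for
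\begin{equation}\label{eq:example}
0\le H-2\delta\le1,\qquad|H-2\delta-b|\le a+\delta-2a\delta.
\end{equation}
These are four affine rows in $(H,\delta)$. A sample with $a=\delta$ forces $H=2\delta+b$, while a sample with $a\ne\delta$ only requires $H\in[2\delta,2\delta+1]$. The two intervals are disjoint, so every $H$ in either of them has $V_\varphi(H)=1/2$.

Take $K_\varphi=3$. One value of $\delta$ equals $a$ in at most one sample and is feasible. The other is almost surely infeasible. Thus $\SP$ almost surely has a unique optimizer, and $V_\varphi(H^\star)=1/2$. For $\epsilon_\varphi=0.49$ and $\beta_\varphi=0.8$, however, the right-hand side of \eqref{eq:Kphi} is less than $2.96$. So \eqref{eq:Kphi} holds and the guarantee fails.

The rows \eqref{eq:example} do not satisfy \eqref{eq:encoding}, so Theorem~\ref{thm:main} is not contradicted. They do show that affinity and feasibility of $\SP$ do not imply the intermediate bound $2^{P_\delta n_b}\Phi_{d+P_\delta n_c}$ used in \cite{sessa}. Requiring feasibility for every sample size does not restore that bound. Indeed, replace $a+\delta-2a\delta$ by $a+\delta$ in \eqref{eq:example}. Then $\delta=1$ is always feasible, but the cheaper configuration $\delta=0$ is feasible with probability $(K_\varphi+1)2^{-K_\varphi}$ and gives $V_\varphi(H^\star)=1/2$. For $K_\varphi\ge2$ and $\epsilon_\varphi$ just below $1/2$, this probability exceeds $2\Phi_1(K_\varphi,\epsilon_\varphi)=2(1-\epsilon_\varphi)^{K_\varphi}$.

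\section{Conclusions}
We have proved the sample bounds of Sessa et al., for their encoding and under Assumption~\ref{ass}, by one moment calculation and one limit. The distribution of the number of active constraints never has to be determined or altered, because it sums to one in \eqref{eq:moments}.

Infeasible configurations cost nothing for the state-input constraints, which do not depend on the binary variables. For the specification they cost one dimension, and a single gate variable in the original bound already pays for it.

\appendix
\section{Proof of Proposition~\ref{prop:other}}\label{app}
We take a union bound over the $2^{P_\delta n_b}$ values of the binary part of $\bd$.

For the state-input constraints, let $X$ be the set of $\bH\in\mathcal H$ for which some continuous part of $\bd$ satisfies the sampled specification constraints. This is a projection of a polyhedron, hence closed and convex. The argument in the proof of Theorem~\ref{thm:main} applies unchanged.

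For the specification, condition on the state-input samples. Let $x\in\R^D$, with $D:=d+P_\delta n_c$, collect $\bH$ and the continuous part of $\bd$. Define $g(x,\bw):=\max_j[\gamma_\varphi(\bH,\delta_{\mathcal I(\bw)},\bw)]_j$, and let $V$ be its violation probability. Suppose that the fixed binary part is optimal. Let $x^\circ$ be the minimizer of least norm, and let $x^t$ be the unique minimizer for the cost $J+\|x\|^2/t$. Comparing costs gives $\|x^t\|\le\|x^\circ\|$ and $J(x^t)\to J(x^\circ)$, so $x^t\to x^\circ$. By Fatou's lemma, $\liminf_tV(x^t)\ge V(x^\circ)\ge V_\varphi(\bH^\star)$. Applying Lemma~\ref{lem:convex}(b) for each $t$, and then Fatou's lemma again, we obtain
\[
\Prob[V_\varphi(\bH^\star)>\epsilon_\varphi]\le2^{P_\delta n_b}\,\Phi_{D+1}(K_\varphi,\epsilon_\varphi).
\]
With $T:=\epsilon_\varphi K_\varphi$, it remains to show that $\Phi_{D+1}(K_\varphi,\epsilon_\varphi)\le e^{D-1-\alpha T}$.

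For $D\ge3$, condition \eqref{eq:Kphi} gives $T>(D-1+\ln2)/\alpha>D+1$. We use the following inequality of Hoeffding \cite[Theorem~4]{hoeffding}: if $S$ counts the successes in $m$ independent trials, $\E[S]=T$, and $D$ is an integer with $0\le D\le T-1$, then $\Prob[S\le D]\le\Phi_{D+1}(m,T/m)$. Adding trials with success probability zero and letting $m\to\infty$ gives
\[
\Phi_{D+1}(K_\varphi,\epsilon_\varphi)\le e^{-T}\sum_{i=0}^D\frac{T^i}{i!}=e^{-\alpha T}\psi(T),\qquad\psi(z):=e^{-z/e}\sum_{i=0}^D\frac{z^i}{i!}.
\]
We have $\psi'(z)=\alpha\psi(z)-e^{-z/e}z^D/D!$. Since $\psi'(0)>0$ and $\psi$ vanishes at infinity, its maximum on $[0,\infty)$ is attained at a stationary point $z$. There
\[
\psi(z)=\frac{e^{-z/e}z^D}{\alpha\,D!}\le\frac{D^D}{\alpha\,D!}\le e^{D-1}.
\]
The first inequality follows by maximizing over $z$, which gives $z=eD$. The second holds for $D=3$, since $27/(6\alpha)<7.2<e^2$. It then holds for all larger $D$, because passing to $D+1$ multiplies its left-hand side by $(1+1/D)^D<e$.\qed

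\begin{thebibliography}{99}

\bibitem{alamo}
T.~Alamo, R.~Tempo, A.~Luque and D.~R. Ramirez.
Randomized methods for design of uncertain systems: sample complexity and sequential algorithms.
\emph{Automatica} 52 (2015), 160--172.

\bibitem{berger}
G.~O. Berger.
Improved compression bounds for scenario decision making.
arXiv:2501.08884, 2025.

\bibitem{cal10}
G.~C. Calafiore.
Random convex programs.
\emph{SIAM J. Optim.} 20 (2010), 3427--3464.

\bibitem{cal26a}
G.~C. Calafiore.
Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification.
arXiv:2609.01355, 2026.

\bibitem{cal26b}
G.~C. Calafiore.
Foundations and limits of risk guarantees for scenario decisions.
arXiv:2612.34351, 2026.

\bibitem{cc05}
G.~C. Calafiore and M.~C. Campi.
Uncertain convex programs: randomized solutions and confidence levels.
\emph{Math. Program.} 102 (2005), 25--46.

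\bibitem{cg08}
M.~C. Campi and S.~Garatti.
The exact feasibility of randomized solutions of uncertain convex programs.
\emph{SIAM J. Optim.} 19 (2008), 1211--1230.

\bibitem{cg18}
M.~C. Campi and S.~Garatti.
Wait-and-judge scenario optimization.
\emph{Math. Program.} 167 (2018), 155--189.

\bibitem{frick}
D.~Frick, P.~G. Sessa, T.~A. Wood and M.~Kamgarpour.
Exploiting structure of chance constrained programs via submodularity.
arXiv:1801.03258, 2018.

\bibitem{hoeffding}
W.~Hoeffding.
On the distribution of the number of successes in independent trials.
\emph{Ann. Math. Statist.} 27 (1956), 713--721.

\bibitem{esfahani}
P.~Mohajerin Esfahani, T.~Sutter and J.~Lygeros.
Performance bounds for the scenario approach and an extension to a class of non-convex programs.
\emph{IEEE Trans. Automat. Control} 60 (2015), 46--58.

\bibitem{rw}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}.
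Springer, 1998.

\bibitem{schildbach}
G.~Schildbach, L.~Fagiano and M.~Morari.
Randomized solutions to convex programs with multiple chance constraints.
\emph{SIAM J. Optim.} 23 (2013), 2479--2501.

\bibitem{sessa}
P.~G. Sessa, D.~Frick, T.~A. Wood and M.~Kamgarpour.
From uncertainty data to robust policies for temporal logic planning.
In \emph{Proc. HSCC}, 2018. arXiv:1801.03663.

\bibitem{wolff}
E.~M. Wolff, U.~Topcu and R.~M. Murray.
Optimization-based trajectory generation with linear temporal logic specifications.
In \emph{Proc. IEEE ICRA}, 2014.

\end{thebibliography}
\end{document}
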